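\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\MAPFR}{MAPF$_R$\xspace}
\newcommand{\MAPFV}{MAPF$_V$\xspace}
\newcommand{\PO}{PO-CBS\xspace}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Vertices}{\mathcal{V}}
\newcommand{\Actions}{\mathcal{A}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Exact and Complete Multi-Agent Path Finding\\ for Agents That Can Stop Anywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Continuous-time Multi-Agent Path Finding (\MAPFR), agents execute each move at a prescribed speed and wait only at vertices. Its optimal conflict-based solvers assume finite precision and need not terminate on unsolvable instances. This paper lets agents also slow down, stop or reverse anywhere along a move, with bounded speed and no bound on acceleration. Conflicts are pairwise and given by open semialgebraic sets, which covers discs and polygons translating along straight edges.

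We introduce Passing-Order Conflict-Based Search (\PO). If every move allows stopping, \PO always terminates, returning an exactly optimal solution or reporting that none exists. It needs no discretization, clearance or precision assumption, and it can compute the whole Pareto front of arrival times. If some moves cannot be interrupted, as in \MAPFR, it still finds the exact optimal sum-of-costs or makespan of every solvable instance. For a fixed number of discs that can stop anywhere on straight edges, we decide solvability in polynomial time and give fully polynomial approximation schemes for both objectives. The restriction to pairwise conflicts cannot be dropped: when a conflict may involve three agents, solvability is undecidable.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Fleets of robots in warehouses and factories share a network of lanes, along which each robot must reach its destination without colliding with the others~\cite{Wurman}. Planning these motions is the \emph{Multi-Agent Path Finding} problem (MAPF). In the classical formulation~\cite{Stern}, point agents move between adjacent vertices in synchronous steps. A solution is usually judged by the sum of the arrival times, the \emph{sum-of-costs} (SOC), or by their maximum, the \emph{makespan}. Classical MAPF has finitely many configurations, so optimal solutions can be computed and unsolvable instances can be recognized. \emph{Conflict-Based Search} (CBS)~\cite{CBS} is the standard method for the former task, and has recently been extended to the latter~\cite{CompleteCBS}.

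The \emph{Continuous-time} problem (\MAPFR)~\cite{CCBS} gives agents a shape and lets them start moves at any real time. Its original solver, CCBS, was found not to meet its stated guarantees~\cite{Revisit}. Combrink, Roselli and Fabian~\cite{OCCBS} repaired it. Their algorithm OC-CBS returns an optimal solution to every solvable instance, for abstract pairwise conflicts and a broad class of objectives, within a finite-precision model. The later AOC-CBS~\cite{AOCCBS} carries these guarantees over to heterogeneous agents and task sequences. Encodings in linear real arithmetic have also been used~\cite{Kolarik}.

Three gaps remain in this line of work. First, time is continuous but the places where an agent may wait are not. A ground robot can yield by slowing down in the middle of a lane, and a solution that is optimal for \MAPFR need not be optimal for such a robot. Second, OC-CBS and AOC-CBS give no guarantee on unsolvable instances, and they disregard sufficiently short conflicts. Third, both assume that conflicts are pairwise, which leaves open whether this is a convenience or a necessity.

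Robots with variable speed have long been studied through \emph{coordination spaces}~\cite{ODonnell,LaValleHutchinson,GhristLaValle,GOL,Gregoire}. The structure of optimal solutions is well understood there, and we build on it. To our knowledge, however, the available algorithms either discretize the problem or require polygonal conflict regions. Two discs on crossing straight edges already produce an elliptical one.

This work introduces \emph{Passing-Order Conflict-Based Search} (\PO). It solves an extension of \MAPFR in which each move is \emph{rigid} (as in \MAPFR), \emph{pausable} (any forward speed up to the nominal one) or \emph{reversible} (any such speed in either direction). For pairwise, open, semialgebraic conflicts we prove the following.
\begin{enumerate}
\item If no move is rigid, \PO is exact and complete for every monotone objective whose values can be compared. It can also compute the entire Pareto front, which consists of finitely many vectors of algebraic numbers (Theorem~\ref{thm:main}).
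\item If rigid moves are present, \PO is still exact, and it is solution complete under the assumptions on the objective made in~\cite{OCCBS}. No precision assumption is needed (Theorem~\ref{thm:main}). We do not claim completeness in this case.
\item With pausable moves, solvability is PSPACE-complete. For a fixed number of discs on straight non-rigid moves it is decidable in polynomial time, and SOC and makespan have fully polynomial approximation schemes whose output is exactly conflict-free (Theorem~\ref{thm:complexity}).
\end{enumerate}
We also show that if conflicts may involve three agents, solvability is undecidable, already for nine agents with pausable moves (Theorem~\ref{thm:threeway}).

The first result rests on three facts. Once the routes and the passing order are fixed, the optimal speed profiles have a closed form in finitely many numbers, even when agents slide along curved contacts. Long routes can be shortened without delaying any agent. Finally, reversals are needed only at finitely many points, which can be computed in advance.

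The article is organized as follows. Section~\ref{sec:background} states the problem and reviews the closest earlier work. Section~\ref{sec:prelim} introduces passing orders, and Section~\ref{sec:rigid} compares rigid and pausable moves. \PO and its correctness proof are given in Section~\ref{sec:algorithm}. Section~\ref{sec:complexity} treats computational complexity, and Section~\ref{sec:conclusions} concludes.

\section{Background}
\label{sec:background}

We first define the problem and the guarantees we seek, and then describe the two lines of work that we draw on.

\subsection{Problem Formulation}

An instance of \emph{variable-speed MAPF} (\MAPFV) has $k$ agents, a finite vertex set $\Vertices$, a finite set $\Actions$ of \emph{moves}, and a start and a goal vertex for each agent. A move $m$ has a source vertex, a target vertex, a type, and a nominal duration $D_m>0$, which is an algebraic number. Attaching an interval $[0,D_m]$ between the source and target of each move gives a metric graph $X$. The points of $X$ are the positions of an agent, and the points of $X^k$ are \emph{configurations}. Agents with different graphs are modeled by taking a disjoint union. We write $\Actions^+$ for $\Actions$ together with one \emph{null move} of duration $0$ at each vertex.

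A \emph{plan} for agent $i$ is a $1$-Lipschitz map $\pi_i:[0,\infty)\to X$ that begins at the start vertex and is eventually constant at the goal vertex. Its \emph{duration} $T_i$ is the least time from which it stays at the goal. While $\pi_i$ is in the interior of a move $m$, its coordinate in $[0,D_m]$
\begin{itemize}
\item increases at unit speed, if $m$ is \emph{rigid};
\item is non-decreasing, if $m$ is \emph{pausable};
\item is not further restricted, if $m$ is \emph{reversible}.
\end{itemize}

Each pair of agents has a \emph{conflict set} $O_{ij}\subseteq X\times X$, with $O_{ji}$ its transpose. As in~\cite{OCCBS}, the cause of a conflict is left abstract. We assume that $O_{ij}$ is open, so that touching is allowed. We also assume that for all $m,m'\in\Actions^+$, its preimage $O_{ij}(m,m')$ in $[0,D_m]\times[0,D_{m'}]$ is \emph{semialgebraic}, that is, given by a Boolean combination of polynomial inequalities with integer coefficients. Discs and polygons with algebraic data that translate along straight or polynomial trajectories satisfy both assumptions.

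A \emph{solution} consists of one plan per agent such that $(\pi_i(t),\pi_j(t))\notin O_{ij}$ for all $i\neq j$ and all $t$. One solution \emph{dominates} another if no agent has a larger duration in the first than in the second. When all moves are rigid, \MAPFV is \MAPFR with semialgebraic conflicts.

The objective is $f(T_1,\dots,T_k)$ for a function $f$ on $[0,\infty)^k$. We always assume that $f$ is non-decreasing in each argument and that its values at algebraic vectors can be compared effectively. Following~\cite{OCCBS}, we call $f$ \emph{proper} if each set $\{f\le c\}$ is bounded. SOC and makespan have all of these properties.

\subsection{Algorithmic Guarantees}

An algorithm is
\begin{itemize}
\item \emph{exact} if every solution it returns is optimal;
\item \emph{solution complete} if it returns a solution on every solvable instance;
\item \emph{complete} if it is solution complete and reports failure on every unsolvable instance.
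\end{itemize}
Our algorithms compute symbolically with algebraic numbers on a Turing machine. The guarantees therefore concern the real-valued problem itself, in which arbitrarily short conflicts count.

\subsection{Optimal Continuous-time Conflict-Based Search}

OC-CBS~\cite{OCCBS} performs a best-first search in a tree of constraints. Each node plans the agents separately, and a conflict is resolved by forbidding one of the two agents certain actions during an interval of time. Exactness follows from two properties: branching is \emph{sound}, meaning that it loses no solution, and the cost of a node is a lower bound for the solutions below it. Termination on solvable instances is proved by showing that the forbidden intervals exhaust the available time. This is where finite precision is used.

We keep the best-first search and both properties. Our constraints, however, state which of two agents goes first, as in disjunctive scheduling~\cite{Balas}. Only finitely many such decisions exist for given routes. The difficulty thus moves to the low level, which must time all agents jointly.

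\subsection{Coordination Spaces}

O'Donnell and Lozano-P\'erez~\cite{ODonnell} represent the timing of two robots on fixed paths as a monotone curve in a rectangle, and enlarge the obstacles to exclude deadlocks. Gregoire~\cite{Gregoire} develops this into a theory of priorities for many robots on fixed paths, with control laws that preserve given priorities. The shadows of Section~\ref{sec:branching} correspond to his completed obstacle regions. Optimal coordinations have been computed on grids~\cite{LaValleHutchinson} and with discretized time~\cite{Altche}.

The closest results are due to Ghrist, O'Kane and LaValle. For robots that move freely in both directions on roadmaps, Ghrist and LaValle~\cite{GhristLaValle} show that pairwise conflicts make the coordination space non-positively curved. They deduce that there are finitely many Pareto optima, and note that this can fail for other conflicts. Ghrist, O'Kane and LaValle~\cite{GOL} compute the optimum of a homotopy class exactly when the obstacles are polygonal. The finiteness of the Pareto front for reversible moves, and the optimality of a greedy motion within a class, are thus known. What we add is exact computation for curved obstacles, completeness in the presence of one-way moves, the treatment of rigid moves, and the complexity results.

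\section{Preliminaries}
\label{sec:prelim}

This section collects the algebraic facts that we use, and shows that branching on passing orders is sound.

\subsection{Semialgebraic Sets}
\label{sec:sa}

The following facts are standard, and each comes with an algorithm~\cite{BPR}. A set defined from semialgebraic sets by a first-order formula over $\Real$ is semialgebraic. In particular, a number so defined is algebraic. A semialgebraic set has finitely many connected components, all semialgebraic. The domain of a semialgebraic function of one variable splits into finitely many points and open intervals, on each of which the function is continuous and either constant or strictly monotone. Finally, a planar semialgebraic set has a \emph{cylindrical decomposition}: the first axis splits into finitely many points and intervals, above each of which the set is a union of graphs of continuous semialgebraic functions and bands between them.

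\subsection{Routes and Schedules}

Until Section~\ref{sec:reversals}, we assume that no move is reversible. Each plan then follows a \emph{route}, a finite walk of moves from start to goal. An empty route is represented by a null move.

Fix one route per agent. Let $L_i$ be the sum of the nominal durations on route $i$, and put $L=(L_1,\dots,L_k)$ and $Q=\prod_i[0,L_i]$. Each point of $Q$ represents a configuration, and each move on route $i$ occupies a subinterval of $[0,L_i]$. Points of $Q$ are ordered coordinatewise. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $\one=(1,\dots,1)$, and $u^+=\max(u,0)$.

\begin{definition}[Schedule]
A \emph{schedule} is a map $p:[0,\infty)\to Q$ with $p(0)=0$ and $p(t)=L$ for large $t$, whose coordinates are non-decreasing, $1$-Lipschitz, and cross the interval of every rigid move at unit speed.
\end{definition}

Tuples of plans along the fixed routes correspond to schedules, and $T_i$ is the first time at which $p_i=L_i$.

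\subsection{Sound Branching}
\label{sec:branching}

For $i<j$, an \emph{obstacle} is a connected component $K$ of the preimage of $O_{ij}$ in $[0,L_i]\times[0,L_j]$. There are finitely many obstacles, and each is relatively open and semialgebraic. The two \emph{shadows} of $K$ in this rectangle are
\begin{align*}
S^i(K)&=\{(x_i,x_j): x_i\le a \text{ and } x_j\ge b \text{ for some } (a,b)\in K\},\\
S^j(K)&=\{(x_i,x_j): x_i\ge a \text{ and } x_j\le b \text{ for some } (a,b)\in K\}.
\end{align*}
Both contain $K$. Avoiding $S^i(K)$ means that agent $i$ passes $K$ first.

\begin{lemma}[Soundness]
\label{lem:sides}
If $p$ is a schedule and $(p_i,p_j)$ avoids $K$, then $(p_i,p_j)$ avoids $S^i(K)$ or avoids $S^j(K)$.
\end{lemma}
\begin{proof}
Let $K_1$ be the set of $(a,b)\in K$ with $p_i(t)\le a$ and $p_j(t)\ge b$ for some $t$. Let $K_2$ be the set of $(a,b)\in K$ with $p_i(t')\ge a$ and $p_j(t')\le b$ for some $t'$. Both are closed in $K$, since $p$ has compact image. They cover $K$, since $p_i$ takes the value $a$.

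Suppose that $(a,b)$ lies in both. If $t\le t'$, then $p_j=b$ throughout $[t,t']$, and $p_i$ takes the value $a$ in that interval. So $(p_i,p_j)$ meets $K$, a contradiction. The case $t'\le t$ is symmetric. As $K$ is connected, $K_1$ or $K_2$ is empty.
\end{proof}

\begin{definition}[Passing order]
A \emph{passing order} $\omega$ assigns to some of the obstacles one of their two agents. It is \emph{full} if every obstacle is assigned. The set $F_\omega\subseteq Q$ consists of the points that avoid $S^i(K)$ whenever $\omega$ assigns $i$ to $K$.
\end{definition}

By Lemma~\ref{lem:sides}, the schedule of every solution lies in $F_\omega$ for some full $\omega$. Conversely, if $\omega$ is full then every point of $F_\omega$ is conflict-free. We call a subset of $Q$ a \emph{lattice} if it is compact, semialgebraic, and closed under $\wedge$ and $\vee$. A non-empty compact set closed under these operations has a greatest and a least point, namely those with extreme coordinate sum.

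\begin{lemma}[Lattice property]
\label{lem:lattice}
Every $F_\omega$ is a lattice.
\end{lemma}
\begin{proof}
It suffices to treat the complement of one shadow $S^i(K)$. Suppose that $(a,b)\in K$ witnesses that a point lies in the shadow. For small $\varepsilon>0$, the point $(\min(a+\varepsilon,L_i),\max(b-\varepsilon,0))$ lies in $K$ and is a witness for all nearby points. The complement is therefore closed.

The complement is preserved by increasing $x_i$ and by decreasing $x_j$. The maximum of two points arises from the one with larger $x_j$ by increasing $x_i$. Their minimum arises from the one with smaller $x_i$ by decreasing $x_j$.
\end{proof}

\section{Analyzing the Restriction to Rigid Moves}
\label{sec:rigid}

Two examples show that variable speed changes the problem. Consider first two discs of radius $1/2$ with nominal speed $1$. Agent~1 has a single move from $(0,0)$ to $(10,0)$. The only route of agent~2 visits $(0,-20)$, $(0,50)$, $(10,50)$ and $(10,-20)$. Agent~2 crosses the start of agent~1, and crosses its goal at least $110$ time units later. At both moments and in between, agent~1 must be inside its move. The instance is thus unsolvable with rigid moves, whereas pausing at $(5,0)$ solves it.

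Adding vertices does not always recover the optimum. Let three agents have one pausable move each, of durations $2$, $1$ and $2$, with conflicts when $x_2>x_1/2$ and when $x_3>2x_2$. Makespan $2$ forces $p_1(t)=p_3(t)=t$, and hence $p_2(t)=t/2$. No subdivision into finitely many rigid moves admits this schedule.

Nevertheless, \MAPFV is the problem that \MAPFR approaches as waiting places are added. Consider discs of radius $r$ on straight moves of nominal speed $1$. Let $\mathrm{OPT}(r)\in[0,\infty]$ be the infimum of SOC, or of makespan, when all moves are pausable. Let $\mathrm{OPT}_h(r)$ be the same infimum after each move is cut into rigid pieces of length at most $h$.

\begin{theorem}[Limit of subdivisions]
It holds that $\mathrm{OPT}(r)\le\mathrm{OPT}_h(r)\le\mathrm{OPT}(r+h)$. Hence $\mathrm{OPT}_h(r)\to\mathrm{OPT}(r)$ as $h\to0$, for all but countably many $r$.
\end{theorem}
\begin{proof}
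The first inequality is immediate. For the second, take a solution with pausable moves for radius $r+h$. Let each agent wait at the beginning of each piece, and then cross it at unit speed so as to reach its end at the original time. Durations are unchanged, and no agent is ever displaced by more than $h$. The result is a solution for radius $r$. Finally, the monotone function $\mathrm{OPT}$ has at most countably many discontinuities.
\end{proof}

\section{Passing-Order Conflict-Based Search}
\label{sec:algorithm}

This section has four parts. Section~\ref{sec:earliest} computes the best schedule for given routes and a given passing order. Section~\ref{sec:bound} bounds the number of moves that need to be considered when all moves are pausable. Section~\ref{sec:reversals} reduces reversible moves to pausable ones. Section~\ref{sec:final} states the algorithm and combines these results.

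\subsection{The Earliest Schedule}
\label{sec:earliest}

Call a lattice $F\subseteq Q$ \emph{passable} if it contains $0$ and $L$ and its $j$th coordinate takes every value in $[0,L_j]$, for every $j$. This condition is decidable, and it is clearly necessary for $F$ to contain a schedule. Fix a passable $F$.

For $a\in[0,L_j]$, let $G_j(a)$ be the greatest point of $F$ whose $j$th coordinate is at most $a$, and let $\Phi_{ij}(a)$ be its $i$th coordinate. Thus $\Phi_{ij}(a)$ is the furthest that agent $i$ can be while agent $j$ is at $a$. Such two-coordinate descriptions of lattices go back to Topkis~\cite{Topkis}. The map $G_j$ is non-decreasing and semialgebraic. It is right-continuous, because its right limit at $a$ lies in $F$ and has $j$th coordinate at most $a$. Moreover,
\begin{equation}
\label{eq:G}
\Phi_{jj}(a)=a,\qquad G_j(L_j)=L,\qquad x\le G_j(x_j)\ \text{ for all } x\in F.
\end{equation}
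For $e>0$, the left limit $G_j(e^-)$ lies in $F$ and has $j$th coordinate $e$.

Choose a finite set $E_j\subseteq(0,L_j]$ of algebraic numbers, containing $L_j$ if $L_j>0$, with the following property. For consecutive points $c<c'$ of $\{0\}\cup E_j$ and every $i$, the function $\Phi_{ij}(a)-a$ is monotone on the \emph{piece} $[c,c')$. Such a set can be computed, by Section~\ref{sec:sa} and right-continuity. Informally, $E_j$ marks the places where an agent held back by $j$ may become unable to keep up with it.

\begin{definition}[Gates]
The \emph{gates} are the following points of $F$, counted separately even if they coincide:
\begin{itemize}
\item the \emph{start gate} $0$;
\item an \emph{arrival gate} $G_j(e^-)$ for each agent $j$ and each $e\in E_j$;
\item a \emph{departure gate} $G_j(\alpha)$ for each rigid move $[\alpha,\beta]$ on each route $j$.
\end{itemize}
\end{definition}

Suppose that each gate $g$ is given an opening time $\theta_g\ge0$, before which no agent may advance beyond its coordinate in $g$. Define
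\begin{equation}
\label{eq:formula}
r_{g,l}(t)=\min\bigl(L_l,\;g_l+(t-\theta_g)^+\bigr),
\qquad
p^\theta(t)=\bigwedge_{g,\,l}G_l\bigl(r_{g,l}(t)\bigr),
\end{equation}
where $g$ ranges over the gates and $l$ over the agents. By~\eqref{eq:G}, $p^\theta(t)$ is the greatest point $x\in F$ such that
\begin{equation}
\label{eq:cone}
x\le g+(t-\theta_g)^+\one\quad\text{for every gate } g.
\end{equation}
It is non-decreasing in $t$ and non-increasing in $\theta$. It equals $0$ at $t=0$ and $L$ for large $t$.

For $e\in(0,L_j]$, put $c_{jl}(e)=\min\{a:\Phi_{jl}(a)\ge e\}$. The minimum exists by right-continuity, and $c_{jj}(e)=e$. By~\eqref{eq:formula}, $p^\theta_j(t)\ge e$ holds exactly when $t\ge A_j(e,\theta)$, where
\begin{equation}
\label{eq:arrival}
A_j(e,\theta)=\max\bigl\{\theta_h+c_{jl}(e)-h_l : h\text{ a gate},\ l\text{ an agent},\ h_l<c_{jl}(e)\bigr\}.
\end{equation}
We call $\theta\ge0$ \emph{consistent} if
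\begin{align}
\theta_g&\ge A_j(e,\theta) &&\text{for each arrival gate } g=G_j(e^-),\label{eq:c1}\\
\theta_g&\ge A_j(\beta,\theta)-(\beta-\alpha) &&\text{for the departure gate $g$ of each rigid move $[\alpha,\beta]$ on route } j.\label{eq:c2}
\end{align}
These are finitely many constraints of the form $\theta_g\ge\theta_h+d$ with $d$ algebraic. The Bellman--Ford algorithm either shows that they have no non-negative solution or finds the least one.

For arbitrary $\theta$, the path $p^\theta$ may jump or move too fast. The next lemma shows that the finitely many consistency constraints prevent this at all times.

\begin{lemma}[Consistent times give schedules]
\label{lem:lipschitz}
If $\theta$ is consistent, then $p^\theta$ is a schedule in $F$.
\end{lemma}
\begin{proof}
Write $p=p^\theta$. We first show that $p_i(t)\le p_i(s)+t-s$ for $s<t$. Choose a gate $h$ and an agent $j$ with $p_i(s)=\Phi_{ij}(a)$, where $a=r_{h,j}(s)$. Put $a'=r_{h,j}(t)$ and $w(u)=\Phi_{ij}(u)-u$. If $w(a')\le w(a)$, then
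\[
p_i(t)\le\Phi_{ij}(a')\le\Phi_{ij}(a)+a'-a\le p_i(s)+t-s.
\]
Suppose instead that $w(a')>w(a)$. Then $h_j\le a<a'\le L_j$. It follows that $a=h_j+(s-\theta_h)^+$ and $t>\theta_h$, and so
\begin{equation}
\label{eq:ray}
a'\le h_j+t-\theta_h\le a+t-s.
\end{equation}
We claim that some gate $g$ satisfies
\begin{equation}
\label{eq:claim}
g_j\le a',\qquad g_i-g_j\le w(a),\qquad g_j-\theta_g\le h_j-\theta_h.
\end{equation}
The third inequality holds for $g=h$. It also holds for every arrival gate $G_j(e^-)$ with $e>h_j$, by~\eqref{eq:c1} and the term $l=j$ in~\eqref{eq:arrival}. Let $[c,c')$ be the piece containing $a$. There are three cases.
\begin{itemize}
\item If $w$ is non-increasing on the piece, then $w(a')>w(a)$ forces $c'\le a'$. Take the arrival gate with $e=c'>h_j$. Then $g_i-g_j$ is the left limit of $w$ at $c'$, which is at most $w(a)$.
\item If $w$ is non-decreasing on the piece and $c>h_j$, take the arrival gate with $e=c$. Then $g_i-g_j\le w(c)\le w(a)$.
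\item If $w$ is non-decreasing on the piece and $c\le h_j$, take $g=h$. By~\eqref{eq:G}, $h_i-h_j\le w(h_j)\le w(a)$.
\end{itemize}
This proves the claim. Now~\eqref{eq:cone}, \eqref{eq:claim} and~\eqref{eq:ray} give
\begin{align*}
p_i(t)&\le g_i+(t-\theta_g)^+\le w(a)+\max(g_j,\;g_j+t-\theta_g)\\
&\le w(a)+h_j+t-\theta_h\le w(a)+a+t-s=p_i(s)+t-s.
\end{align*}

It remains to check a rigid move $[\alpha,\beta]$ on route $j$, with departure gate $g$. By~\eqref{eq:cone}, $p_j(\theta_g)\le\alpha$. By~\eqref{eq:c2}, $p_j(\theta_g+\beta-\alpha)\ge\beta$. Since $p_j$ is $1$-Lipschitz, it crosses $[\alpha,\beta]$ at unit speed.
\end{proof}

\begin{theorem}[Earliest schedule]
\label{thm:earliest}
It is decidable whether a lattice $F$ contains a schedule. If it does, it contains a schedule $p^*$ with $p^*(t)\ge p(t)$ for all $t$ and all schedules $p$ in $F$. This \emph{earliest schedule} is semialgebraic and computable, and its durations are algebraic. If the routes have no rigid move, then $F$ contains a schedule exactly when it is passable.
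\end{theorem}
\begin{proof}
We may assume that $F$ is passable. Given a schedule $p$ in $F$, define opening times as follows. The start gate opens at time $0$. An arrival gate $G_j(e^-)$ opens at the first time that $p_j=e$. A departure gate $G_j(\alpha)$ opens at the last time that $p_j=\alpha$.

In each case $p(\theta_g)\le g$. For an arrival gate, this follows by continuity from $p(t)\le G_j(p_j(t))\le g$ for $t<\theta_g$. For a departure gate, it follows from~\eqref{eq:G}. Thus $p(t)$ satisfies~\eqref{eq:cone} for all $t$, and so $p\le p^\theta$. In particular, $p_j$ reaches each $e>0$ no earlier than $A_j(e,\theta)$. This gives~\eqref{eq:c1}. It also gives~\eqref{eq:c2}, since $p_j$ reaches $\beta$ at time $\theta_g+\beta-\alpha$. Hence $\theta$ is consistent.

Together with Lemma~\ref{lem:lipschitz}, this shows that a schedule exists exactly when a consistent $\theta$ does. If $\theta^*$ is the least consistent vector, then $p\le p^\theta\le p^{\theta^*}$. So $p^*=p^{\theta^*}$ has the stated properties.

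Finally, suppose that there is no rigid move. If $\theta_h$ occurs in the constraint~\eqref{eq:c1} of $g=G_j(e^-)$, then $h_j\le\Phi_{jl}(h_l)<e$ for some $l$. Hence $h\le G_j(h_j)\le g$ and $h_j<g_j$. The constraints are therefore acyclic, and a consistent $\theta$ exists.
\end{proof}

\subsection{A Bound on the Number of Moves}
\label{sec:bound}

Throughout this subsection, all moves are pausable. In classical MAPF, solutions are bounded in length because a configuration need not be repeated. Here there is a continuum of configurations, and an agent that has advanced along a move cannot step back to a standard position. We therefore apply the pigeonhole principle to certain least points of the lattice, which the solution itself need not visit.

For $\mm=(m_1,\dots,m_k)\in(\Actions^+)^k$, treat each $m_i$ as a route by itself. The obstacles are then the components of the sets $O_{ij}(m_i,m_j)$, which we call \emph{local obstacles}. A full passing order $\tau$ on them defines a conflict-free lattice $F(\mm,\tau)\subseteq\prod_i[0,D_{m_i}]$. For $m\in\Actions^+$, let $Y_i(m)$ consist of $0$ and the supremum of agent $i$'s coordinate on each component of $O_{ij}(m,m')$, for all $j\ne i$ and $m'\in\Actions^+$.

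\begin{definition}[Label and checkpoint]
A \emph{label} is a triple $(\mm,\tau,y)$ with $\mm$ and $\tau$ as above and $y\in\prod_iY_i(m_i)$. Its \emph{checkpoint} is the least point $x\in F(\mm,\tau)$ with $x\ge y$, if there is one. We let $\Lambda$ be $k$ plus the number of labels.
\end{definition}

The number $\Lambda$ is finite and computable from the instance. Now fix routes again. A \emph{cell} of $Q$ is a product of one move interval from each route. We identify a cell whose moves are $\mm$ with $\prod_i[0,D_{m_i}]$.

\begin{lemma}[Least points are local]
\label{lem:local}
Let $\omega$ be full, let $F=F_\omega$, and let $B$ be a cell with moves $\mm$ that meets $F$. There is a label $(\mm,\tau,y)$ such that $F\cap B\subseteq F(\mm,\tau)$ and the following holds. If $w\in B$ lies below some point of $F\cap B$, then the least point of $F$ above $w$ is the least point of $F(\mm,\tau)$ above $y\vee w$.
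\end{lemma}
\begin{proof}
Each obstacle is a union of local obstacles, taken from the rectangles formed by one move of each of its two routes. Let each local obstacle inherit its first agent from $\omega$. This defines $\tau$.

Let $I\times J$ be the projection of $B$ to agents $i$ and $j$, and consider an obstacle that $i$ passes first. A point $(a,b)$ of it casts a shadow on $I\times J$ only if $a\ge\min I$ and $b\le\max J$. Such a point lies in a local obstacle $K'$ of a rectangle $I'\times J'$, where $I'$ is $I$ or a later move and $J'$ is $J$ or an earlier move. There are three cases.
\begin{itemize}
\item If $I'=I$ and $J'=J$, then $K'$ imposes one of the constraints that define $F(\mm,\tau)$.
\item If $I'$ is later than $I$, then $K'$ excludes the points of $B$ with $x_j\ge b$ for some $(a,b)\in K'$. The remaining points form a downward-closed subset of $B$.
\item If $I'=I$ and $J'$ is earlier than $J$, then $K'$ excludes the points of $B$ with $x_i\le a$ for some $(a,b)\in K'$. The remaining set is closed because $K'$ is relatively open, and it is non-empty because $B$ meets $F$. It is therefore $\{x_i\ge u\}$, where $u\in Y_i(m_i)$ is the supremum of these $a$.
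\end{itemize}
Hence $F\cap B=F(\mm,\tau)\cap\{x\ge y\}\cap U$ for some label $(\mm,\tau,y)$ and some downward-closed $U\subseteq B$.

Let $z$ be the least point of $F$ above $w$. It lies between two points of $B$, so $z\in F\cap B$. The least point $z^\circ$ of $F(\mm,\tau)$ above $y\vee w$ therefore exists and satisfies $z^\circ\le z$. Then $z^\circ\in U$, so $z^\circ\in F$, and thus $z^\circ=z$.
\end{proof}

The next lemma removes a loop without making any agent later. It depends directly on conflicts being pairwise.

\begin{lemma}[Splicing]
\label{lem:splice}
Let $p$ be a schedule in $F_\omega$, with $\omega$ full, and let $z\le z'$ be points of $F_\omega$ that represent the same configuration. Let each agent $i$ wait at its position in that configuration while $z_i\le p_i(t)\le z'_i$, and follow $p_i$ otherwise. The result is a solution that dominates $p$.
\end{lemma}
\begin{proof}
The new plans are valid because all moves are pausable. Each agent is still at its goal from its original duration onwards. At time $t$, call agent $i$ \emph{early} if $p_i(t)<z_i$ and \emph{late} if $p_i(t)>z_i'$. Consider two agents. If neither is late, their new positions are those in $p(t)\wedge z$. If neither is early, they are those in $p(t)\vee z'$. Otherwise one is early and the other late, and their positions are those in $p(t)$. All three points lie in $F_\omega$, so the two agents do not conflict.
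\end{proof}

\begin{theorem}[Move bound]
\label{thm:bound}
If all moves are pausable, every solution is dominated by one with at most $\Lambda$ moves in total.
\end{theorem}
\begin{proof}
Among the dominating solutions, choose one with the fewest moves. Let $p$ be its schedule, lying in $F=F_\omega$ with $\omega$ full. List the moves that are not last on their routes in order of completion time, and let $N$ be their number. Advancing past them one at a time gives cells $B_0,\dots,B_N$. Each of them contains a point of $p$: the cell $B_0$ contains $p(0)$, and $B_n$ contains the point reached at the $n$th completion.

Let $z_n$ be the least point of $F$ above the lower corner of $B_n$. Then $z_0\le\dots\le z_N$. By Lemma~\ref{lem:local}, $z_n$ is the checkpoint of a label with the moves of $B_n$. If $z_n$ and $z_{n'}$ had the same label for some $n<n'$, then Lemma~\ref{lem:splice} would remove $n'-n$ moves, contradicting our choice. The labels are therefore distinct, and the number of moves is at most $N+k\le\Lambda$.
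\end{proof}

\subsection{Reversals}
\label{sec:reversals}

We now allow all three types of move. An agent may have to back away from a second agent, which in turn yields to a third. Its turning point is then determined by a chain of contacts. We show that chains of at most $k-1$ contacts suffice.

By cylindrical decomposition, we can compute a finite set $P_0\subseteq X$ of algebraic points, containing $\Vertices$, with the following property. Let $I$ be a component of $X\setminus P_0$, let $(j,l)$ be an ordered pair of agents, and let $m'\in\Actions^+$. Then there are continuous semialgebraic functions $0=\varphi_0<\dots<\varphi_q=D_{m'}$ on $I$, each constant or strictly monotone, such that membership in $O_{jl}$ is constant on each graph and on each band between consecutive graphs. We regard the non-constant $\varphi$ as maps from $I$ to the interior of $m'$, and call them the \emph{contact maps} of $(j,l)$. Define the finite sets
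\[
P_{n+1}=P_n\cup\bigcup_{\varphi}\varphi^{-1}(P_n),
\]
where $\varphi$ ranges over all contact maps.

A \emph{motion} of a set of agents on $[t_1,t_2]$ consists of one $1$-Lipschitz map into $X$ per agent, obeying the move types. A \emph{trimming} of a motion $x$ is a tuple $y$ of $1$-Lipschitz maps such that, for each agent $l$,
\begin{itemize}
\item $y_l$ agrees with $x_l$ at $t_1$ and $t_2$;
\item the image of $y_l$ lies in that of $x_l$, and the length of $y_l$ is at most that of $x_l$;
\item $y_l(t)=x_l(t)$ unless both lie in the interior of the same reversible move.
\end{itemize}
A trimming is again a motion. Trimming twice gives a trimming, and so does trimming on countably many time intervals with disjoint interiors.

\begin{lemma}[Removing an excursion]
\label{lem:hold}
Let $S$ be a set of $n$ agents, let $j\in S$, and let $b\in X\setminus P_{n-1}$. There is an open interval $U\ni b$, inside one move, with the following property. If $x$ is a conflict-free motion of $S$ on $[t_1,t_2]$ in which $x_j$ stays in $U$ and $x_j(t_1)=x_j(t_2)$, then $x$ has a conflict-free trimming in which $j$ does not move.
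\end{lemma}
\begin{proof}
Put $c=x_j(t_1)$. Since $x_j$ returns to $c$ within one move, it is constant or that move is reversible. Replacing $x_j$ by the constant $c$ is thus a trimming, and only conflicts need attention. This settles $n=1$, and we continue by induction.

Let $l\in S\setminus\{j\}$, and let $\varphi$ be a contact map of $(j,l)$ defined at $b$. Then $\varphi(b)\notin P_{n-2}$. The induction hypothesis, applied to $S\setminus\{j\}$ and agent $l$, gives an interval $U_{l,\varphi}$ around $\varphi(b)$. Choose $U$, with closure inside the component of $X\setminus P_0$ containing $b$, so small that $\varphi(U)\subseteq U_{l,\varphi}$ for all such $l$ and $\varphi$. Require also that, for each $l$ and $m'$, the sets $\varphi_0(U),\dots,\varphi_q(U)$ have disjoint closures.

Let $V_l=\{v\in X:(c,v)\notin O_{jl}\}$. This closed set contains $x_l(t_1)$ and $x_l(t_2)$. Suppose that $v\notin V_l$ lies in the image of $x_l$. Then $(c,v)\in O_{jl}$, while $(u,v)\notin O_{jl}$ for some $u\in U$. So the segment $U\times\{v\}$ meets the graph of a contact map. We have shown:
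\begin{equation}
\label{eq:shallow}
\text{each point of the image of $x_l$ outside $V_l$ lies in $\varphi(U)$ for a contact map $\varphi$ of $(j,l)$.}
\end{equation}
This property survives any trimming of the agents in $S\setminus\{j\}$.

Now treat the agents $l\ne j$ one at a time. Let $(s_1,s_2)$ be a maximal interval on which $x_l\notin V_l$. By~\eqref{eq:shallow} and the disjointness of the closures, $x_l$ stays in a single set $\varphi(U)$ on this interval. The points $x_l(s_1)$ and $x_l(s_2)$ lie on the boundary of $V_l$, and the only possible boundary point in the closure of $\varphi(U)$ is $\varphi(c)$. Hence $x_l(s_1)=x_l(s_2)=\varphi(c)\in V_l$. By induction, the motion of $S\setminus\{j\}$ on $[s_1,s_2]$ has a conflict-free trimming in which $l$ stays at $\varphi(c)$.

Doing this on all such intervals puts the image of $x_l$ inside $V_l$, and later trimmings keep it there. When all $l\neq j$ have been treated, agent $j$ can stay at $c$.
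\end{proof}

\begin{definition}[Reduced instance]
The \emph{reduced instance} is obtained by cutting each reversible move at the points of $P_{k-1}$, and replacing each resulting part by two opposite pausable moves. The new moves inherit their conflicts from the part they replace.
\end{definition}

\begin{theorem}[Finitely many turning points]
\label{thm:reversal}
Each solution of the reduced instance gives a solution of the original instance with the same durations. Each solution of the original instance is dominated by one that arises in this way.
\end{theorem}
\begin{proof}
The first statement is immediate. For the second, consider all solutions that dominate a given one. They are $1$-Lipschitz and constant after a common time. Uniform limits preserve the move types and, since conflict sets are open, the absence of conflicts. By the Arzel\`a--Ascoli theorem and the lower semicontinuity of length, one of these solutions, $x$, has least total length.

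Suppose that some $x_j$ is not monotone during a stay in a component of $X\setminus P_{k-1}$. After reflecting the coordinate if necessary, there are times $u<v<u'$ in this stay such that $b=x_j(v)$ is the maximum of $x_j$ on $[u,u']$ and exceeds both $x_j(u)$ and $x_j(u')$. Take $U\ni b$ from Lemma~\ref{lem:hold}, applied to all $k$ agents. Choose $c\in U$ with $\max(x_j(u),x_j(u'))<c<b$, and let $(t_1,t_2)$ be the maximal interval around $v$ on which $x_j>c$. The lemma gives a conflict-free trimming on $[t_1,t_2]$ of strictly smaller length. It increases no duration, because it leaves a plan unchanged whenever that plan is at a vertex. This is a contradiction.

Every maximal stay in a component of $X\setminus P_{k-1}$ thus crosses it monotonically from one end to the other. So $x$ comes from a solution of the reduced instance.
\end{proof}

\subsection{Exactness and Completeness}
\label{sec:final}

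\begin{definition}[\PO]
\PO first passes to the reduced instance. It then maintains a queue with two kinds of node.
\begin{itemize}
\item A \emph{route node} holds one walk per agent, beginning at the agent's start vertex. Its cost is $f$ of the nominal durations of the walks.
\item An \emph{order node} holds one route per agent and a passing order $\omega$ such that $F_\omega$ contains a schedule. Its cost is $f$ of the durations of the earliest schedule.
\end{itemize}
Initially, the queue holds the route node with empty walks. A node of least cost is repeatedly removed and expanded.
\begin{itemize}
\item A route node generates each route node obtained by appending one move to one walk. If no move is rigid, children with more than $\Lambda$ moves are omitted. If all walks end at their goals, it also generates the order node with these routes and the empty passing order.
\item An order node whose earliest schedule is conflict-free returns that schedule. Otherwise the schedule meets an obstacle, which is necessarily unassigned. The node generates the two ways of assigning it, omitting those whose lattice contains no schedule.
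\end{itemize}
If the queue becomes empty, \PO reports that there is no solution.
\end{definition}

Every step is effective, by Section~\ref{sec:sa} and Theorem~\ref{thm:earliest}.

\begin{theorem}[\PO correctness]
\label{thm:main}
Consider \MAPFV with pairwise, open, semialgebraic conflicts and a non-decreasing objective $f$ whose values can be compared.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \PO is exact. The plans it returns are semialgebraic and have algebraic durations.
\item If $f$ is proper, \PO is solution complete.
\item If no move is rigid, \PO is complete, whether or not $f$ is proper. If it then records conflict-free schedules and continues until the queue is empty, it produces finitely many solutions that together dominate all solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:reversal}, it suffices to consider the reduced instance. Fix a solution $\Pi$. If no move is rigid, assume that $\Pi$ has at most $\Lambda$ moves; by Theorem~\ref{thm:bound}, such solutions dominate all others.

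Call a route node \emph{compatible} if its walks are prefixes of the routes of $\Pi$. Call an order node compatible if it has the routes of $\Pi$ and its lattice contains the schedule of $\Pi$. The initial node is compatible. Expanding a compatible node either yields a solution or generates a compatible child, by Lemma~\ref{lem:sides} in the case of an order node. Hence the queue holds a compatible node until a solution is found. By the monotonicity of $f$ and Theorem~\ref{thm:earliest}, a compatible node costs no more than $\Pi$. So no node expanded up to that point costs more than $\Pi$. As $\Pi$ was arbitrary, (a) follows.

For (b), properness bounds the nominal durations of the walks in every expanded route node. There are thus finitely many such nodes. Each starts a finite tree of order nodes, since fixed routes have finitely many obstacles. The search must therefore end, and it cannot end with an empty queue.

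For (c), the bound $\Lambda$ makes the whole search tree finite. By the argument above, a solution is found whenever one exists. If the search is run to exhaustion, following compatible children leads to a compatible order node with a conflict-free earliest schedule. That schedule dominates $\Pi$.
\end{proof}

\section{Computational Complexity}
\label{sec:complexity}

\PO may expand very many nodes. In this section we use checkpoints to obtain complexity bounds, and then show that no complete algorithm exists once conflicts may involve three agents.

\subsection{Pairwise Conflicts}

Assume that all moves are pausable. Choose on each move $m$ a finite \emph{grid} of algebraic points that includes both ends, and add it to every $Y_i(m)$. The nodes of the \emph{checkpoint graph} are the start configuration, the goal configuration, and the configurations represented by the checkpoints of these enlarged sets.

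There is an arc from $z$ to $z'$ for each $(\mm,\tau)$ and each pair $x\le x'$ in $F(\mm,\tau)$ that represents $z$ and $z'$, provided that $\{u\in F(\mm,\tau):x\le u\le x'\}$ is passable, with $x$ and $x'$ in the roles of $0$ and $L$. By Theorem~\ref{thm:earliest}, the arc can then be traversed without conflict. Its \emph{transit time} is the makespan of its earliest schedule. Any path from start to goal therefore yields a solution. The converse holds as well.

\begin{lemma}[Rounding a solution]
\label{lem:round}
Suppose that consecutive grid points are at most $\delta$ apart. Let a solution complete its moves at times $t_1\le\dots\le t_M$, and put $t_0=0$. Then the checkpoint graph has a path $z_0,\dots,z_M$ from start to goal in which the arc from $z_n$ to $z_{n+1}$ has transit time at most $t_{n+1}-t_n+k\delta$. Every agent with $T_i\le t_n$ stays at its goal during this arc.
\end{lemma}
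\begin{proof}
Let the schedule $p$ of the solution lie in $F=F_\omega$, with $\omega$ full. Round each coordinate of $p(t_n)$ down to the grid to obtain $w_n$, and let $z_n$ be the least point of $F$ above $w_n$. Then $w_n\le z_n\le p(t_n)$, and the $z_n$ are non-decreasing from $z_0=0$ to $z_M=L$.

During $[t_n,t_{n+1}]$, the schedule stays in one cell $B$. This cell contains $w_n$, $w_{n+1}$, $z_n$ and $z_{n+1}$. By Lemma~\ref{lem:local}, $z_n$ and $z_{n+1}$ are checkpoints, and $F\cap B\subseteq F(\mm,\tau)$ for some $\tau$. The path $q(t)=(p(t)\vee z_n)\wedge z_{n+1}$ lies in $F\cap B$, starts at $z_n$, and reaches $z_{n+1}$ by time $t_{n+1}$. Up to time $t_n$, each of its coordinates advances by at most $\delta$. Parametrized by the coordinate sum, this initial part takes time at most $k\delta$. Finally, if $T_i\le t_n$, then the $i$th coordinate of $z_n$ is already $L_i$.
\end{proof}

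\begin{theorem}[Complexity]
\label{thm:complexity}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose that all moves are pausable and that, with each move rescaled to $[0,1]$, the sets $O_{ij}(m,m')$ are given by densely encoded integer polynomials. Then solvability is PSPACE-complete.
\item Fix $k$. Suppose that the agents are discs of rational radii, and that the moves are non-rigid segments between rational points, with nominal speed $1$. Then solvability is decidable in polynomial time. On a solvable instance, a solution within a factor $1+\varepsilon$ of the optimal SOC, or of the optimal makespan, can be computed in time polynomial in the input size and $1/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Solvability does not depend on the durations, so let them all be $1$, and use the grid $\{0,1\}$. By Lemma~\ref{lem:round}, we must decide reachability in the checkpoint graph. Local obstacles, their shadows and the sets $Y_i(m)$ involve a fixed number of variables, so they are computable in polynomial time~\cite{BPR}. A checkpoint is stored as a label, which has polynomial size. For given $(\mm,\tau)$, the existence of an arc between two nodes is a sentence over $\Real$ of polynomial size with a bounded number of quantifier blocks. Such sentences are decidable in polynomial space~\cite{Renegar,BPR}. Guessing the path arc by arc and applying Savitch's theorem gives membership in PSPACE.

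For hardness, it is PSPACE-complete to decide whether discs on an undirected straight-line graph with rational data can reach their goals when only one disc may move at a time~\cite{Zhang}. Replace each edge by two opposite pausable moves. Let two agents conflict if their discs overlap, or if both are in the interior of a move. These conflict sets are open and enforce exactly the rules of that problem.

(b) Each point of $P_n$ has at most two preimages per move and ordered pair of agents, since a circle meets a segment at most twice. For fixed $k$, the reduced instance thus has polynomial size, and its data are algebraic numbers of bounded degree and polynomial bit length. Each $O_{ij}(m,m')$ is convex and so has at most one component. Hence $\Lambda$ is polynomial. Each checkpoint, arc and transit time is determined by a bounded number of polynomials of bounded degree in a bounded number of variables, and is computable in polynomial time. For grids of polynomial size, we can therefore build the checkpoint graph in polynomial time. This decides solvability.

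By Theorems~\ref{thm:bound} and~\ref{thm:main}, a solvable instance has an optimal solution with at most $\Lambda$ moves. Let $\mathrm{OPT}$ be its cost and $T^*$ its makespan; we may assume $T^*>0$. Parametrizing its schedule by the coordinate sum shows that
\[
\min_m D_m\le T^*\le\mathrm{OPT}\le k\Lambda\max_m D_m.
\]
By trying polynomially many powers of two and keeping the cheapest path found below, we may assume that we know $T$ with $T^*\le T\le2T^*$. Delete all moves longer than $T$. On each remaining move, let the grid consist of the ends and the multiples of $\delta=\varepsilon T/(4k^2\Lambda)$. Round all transit times up to multiples of $\delta$.

For makespan, compute a shortest path from start to goal. For SOC, extend each node by a set $W$ of finished agents, initially empty. An agent at its goal may join $W$ at no cost. An arc may be used only if it moves no agent of $W$, and it costs $k-|W|$ times its rounded transit time. Compute a shortest path to the node at which all agents have finished.

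In both cases, the path yields a solution that costs no more than the path. By Lemma~\ref{lem:round}, some path costs at most
\[
\mathrm{OPT}+\Lambda k(k+1)\delta\le\mathrm{OPT}+\varepsilon T/2\le(1+\varepsilon)\,\mathrm{OPT}.\qedhere
\]
\end{proof}

\subsection{Conflicts Among Three Agents}

Both~\cite{OCCBS} and~\cite{AOCCBS} set aside conflicts that involve more than two agents, such as two drones whose joint downwash disturbs a third. Suppose now that triples of agents may have open semialgebraic conflict sets in $X^3$. We show that solvability then becomes undecidable. Encoding a counter by a power of $1/2$ is a standard device in the theory of hybrid automata~\cite{Henzinger}. The additional ingredient is a way to store such a number using agents that can only move forwards.

\begin{theorem}[Undecidability with three-agent conflicts]
\label{thm:threeway}
If conflicts may involve three agents, solvability is undecidable. This holds for nine agents, pausable moves, and open conflict sets given by linear inequalities with rational coefficients.
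\end{theorem}
\begin{proof}
It is undecidable whether a two-counter machine started with zero counters reaches its halting state~\cite{Minsky}. Each transition of the machine increments a counter, decrements a positive counter, or checks that a counter is zero.

For each counter $c\in\{1,2\}$ and each \emph{bank} $b\in\{0,1\}$, create agents $u_{c,b}$ and $v_{c,b}$. Each moves on its own directed circle $\Real/\mathbb{Z}$ with vertices $0$ and $1/2$, and has start and goal $1/2$. Bank $b$ is \emph{locked} if, for both $c$, the pair $(u_{c,b},v_{c,b})$ lies on the closed arc
\[
C=\{(s,1-s):0\le s\le1/2\}.
\]
While a bank remains locked, its agents cannot move: the direction of $u_{c,b}$ prevents $s$ from decreasing, and that of $v_{c,b}$ prevents it from increasing.

Counter value $n$ is represented by $s=2^{-n-1}$. For each counter, a transition imposes a closed relation on its old and new values $(s,s')\in[0,1/2]^2$. This relation is
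\begin{itemize}
\item $s'=s/2$ for an increment;
\item $s\le1/4$ and $s'=2s$ for a decrement;
\item $s=s'=1/2$ for a zero check;
\item $s'=s$ for the counter that the transition does not involve.
\end{itemize}

The ninth agent is the \emph{controller}. It has a vertex $(q,b)$ for each machine state $q$ and bank $b$, and a separate goal vertex. It starts at the initial state with $b=0$. Each transition from $q$ to $q'$ gives, for both $b$, a move of duration $1$ from $(q,b)$ to $(q',1-b)$. Both vertices of the halting state have a move of duration $1$ to the goal. Let $W_b$ be the open set consisting of all vertices $(q,b)$, the part $[0,2/3)$ of every move leaving them, and the part $(1/3,1]$ of every move entering them. For each $c$ and $b$, declare a conflict when
\begin{itemize}
\item the controller is in $W_b$ and $(u_{c,b},v_{c,b})\notin C$; or
\item the controller is in the part $(1/3,2/3)$ of a transition move leaving some $(q,b)$, and $(u_{c,b},u_{c,1-b})$ is outside that transition's relation for $c$.
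\end{itemize}
Each of these conditions is open and involves three agents.

In a solution, bank $0$ is initially locked with both counters zero. In the middle third of each transition move, both banks are locked, and the new bank holds the result of applying the transition to the old one. The new bank then stays locked through the middle third of the next move. By induction, the controller follows a run of the machine, so it reaches its goal only if the machine halts.

Conversely, let the controller follow a halting run. At each vertex $(q,b)$, it waits while the agents of bank $1-b$, which are then unconstrained, travel around their circles to the next counter values. Once the controller is at its goal, all other agents return to $1/2$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Letting agents stop anywhere replaces finitely many departure times by arbitrary speed profiles. We have shown that, for pairwise, open, semialgebraic conflicts, the resulting problem can nevertheless be solved exactly, and that its unsolvable instances can be recognized. \PO does both without a precision assumption. With rigid moves, and so for \MAPFR with such conflicts, it is exact and, for proper objectives, solution complete. Conflicts among three agents rule out any complete algorithm.

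These results are theoretical, and \PO has not been implemented. Its enumeration of routes is naive, and combining it with the lazy replanning of CBS is a natural next step. Our completeness proof does not cover rigid moves, because splicing makes agents wait inside moves. Nor do the results cover acceleration bounds, under which the Pareto front can be a continuum~\cite{Jung}.

\end{document}
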